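\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PD}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Depth-based Convex $U$-structure Equations\\ with Maximal Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jackknife empirical likelihood (JEL) region contains every root of its estimating equation, so it resists outliers only if all the roots do. For scatter matrices and correlations in $\R^d$, the classical affine equivariant equations with a unique root come from geodesically convex losses, and their breakdown point is at most $1/d$. We show that $U$-statistic structure removes this barrier. Weighting each subset of $d+2$ observations by its smallest leave-one-out Mahalanobis depth gives an explicit, strictly convex criterion with breakdown point $1/2$. The order is sharp: every bounded, convex, affine equivariant equation for scatter of order at most $d+1$ has breakdown point at most $(2+o(1))(\log d)/d$ at the normal distribution. At order $2d+1$ the construction attains the largest possible finite-sample breakdown point. It can be made fully efficient at the normal distribution without losing convexity or robustness. Its JEL ratio obeys Wilks' theorem uniformly over contamination neighborhoods, wherever the covariance of the kernel's first projection is nondegenerate.

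\vskip.2cm
\noindent{\bf Keywords:} Breakdown point; $U$-statistic structure equations; Geodesic convexity; Depth function; Jackknife empirical likelihood
\end{abstract}

\section{Introduction}

Empirical likelihood, due to Owen (\cite{Owen88}, \cite{Owen90}), turns an estimating equation into a confidence region without a variance estimate. Jing, Yuan and Zhou (\cite{Jing}) carried it over to $U$-statistics by working with jackknife pseudo-values. Li, Xu and Zhou (\cite{Li}) extended this jackknife empirical likelihood (JEL) to parameters defined by $U$-structure equations. Seeking confidence intervals that withstand outliers, above all for correlations, Sang, Dang and Zhao (\cite{Sang}) attached depth-based weights to the terms of the JEL. They proved a limit theorem for deterministic weights and studied robustness by simulation. They left open the theory of data-driven weights and the question of how weights should be chosen.

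The JEL statistic is zero at every root of the equation. A robust JEL region therefore needs an equation with no distant roots, however the data are contaminated. For correlations, and more generally for scatter matrices in $\R^d$, this meets an old difficulty. Uniqueness of the root of a monotone scatter equation, such as those of Maronna (\cite{Maronna}) and Tyler (\cite{Tyler}), is explained by geodesic convexity of the loss (Auderset, Mazza and Ruh \cite{AMR}, Wiesel \cite{Wiesel}). But these equations have breakdown point at most $1/d$ (Huber \cite{Huber}, D\"umbgen and Tyler \cite{DT}). The order-two equation of D\"umbgen (\cite{Dumbgen}) has the still smaller value $1-\sqrt{1-1/d}$. Convex equations of arbitrary order were introduced by D\"umbgen, Pauly and Schweizer (\cite{DPS}), whose framework is the closest to ours; see also Ciobotaru and Mazza (\cite{CM}).

The standard high-breakdown estimators give something up. The minimum covariance determinant estimator (Rousseeuw \cite{Rousseeuw}), S-estimators (Davies \cite{Davies}) and MM-estimators minimize nonconvex criteria, and their uniqueness theory relies on symmetry assumptions (Tatsuoka and Tyler \cite{TT}). Scatter matrices weighted by projection depth (Zuo and Cui \cite{ZC}) need a global maximization over directions. Penalized convex estimators can have a high breakdown point, but they are not affine equivariant (Tyler, Yi and Nordhausen \cite{TYN}).

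In this paper we show that convexity, affine equivariance, maximal breakdown point and full efficiency are compatible. We attach depth weights to small subsets of the data, inside the kernel. The weights are data driven, yet the equation remains a $U$-statistic, and the ordinary chi-square calibration applies. We also find the order at which this becomes possible. Order $d+2$ gives breakdown point $1/2$, whereas at every lower order the best breakdown point tends to zero as $d$ grows. We know of no published convex, affine equivariant equation of fixed order with breakdown point $1/2$ in dimension $d\ge2$.

Section 2 constructs the equations and states their properties. Section 3 treats equations of lower order. Section 4 specializes the method to the Gini correlation, and Section 5 concludes. The proofs are in the Appendix.

\section{Methodology}

\subsection{JEL with convex $U$-structure equations}

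Let $d\ge2$ and let $\PD$ be the set of positive definite $d\times d$ matrices. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The invariant distance on $\PD$ is
$$\delta(\Sigma,\Sigma')=|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})|.$$
Its geodesics are the curves $t\mapsto\Sigma^{1/2}e^{tB}\Sigma^{1/2}$ with $B$ symmetric. A function on $\PD$ is called convex if it is convex along these curves. Throughout, $x=(x_1,\dots,x_k)$ is a tuple of points of $\R^d$.

\begin{definition}
A convex loss of order $k$ is a measurable real function $\rho(x;\Sigma)$, symmetric in $x_1,\dots,x_k$, such that
\begin{itemize}
\item[{\bf C1}] $\rho(x;\cdot)$ is convex for every $x$;
\item[{\bf C2}] $|\rho(x;\Sigma)-\rho(x;\Sigma')|\le\Lambda\,\delta(\Sigma,\Sigma')$ for a constant $\Lambda>0$;
\item[{\bf C3}] $\rho(Ax_1+v,\dots,Ax_k+v;A\Sigma A^T)-\rho(x;\Sigma)$ does not depend on $\Sigma$, for every invertible $A$ and every $v\in\R^d$.
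\end{itemize}
It is smooth if its derivatives in $\Sigma$ of orders one to three are continuous and bounded on compact subsets of $\PD$, uniformly in $x$.
\end{definition}

For $X_1,\dots,X_n$ independent with distribution $F$, put
$$L_F(\Sigma)=\E\{\rho(X_1,\dots,X_k;\Sigma)-\rho(X_1,\dots,X_k;I)\},$$
and let $L_n(\Sigma)$ be the corresponding $U$-statistic. We call the minimizers of these criteria \emph{roots}. For a smooth loss, the minimizers of $L_n$ are exactly the solutions of the $U$-structure equation
\begin{align}\label{eq}
W_n(\Sigma)=\binom nk^{-1}\sum_{i_1<\dots<i_k}H(X_{i_1},\dots,X_{i_k};\Sigma)=0,\qquad H=\Sigma^{1/2}(\nabla_\Sigma\rho)\Sigma^{1/2}.
\end{align}
This is a system of $r=d(d+1)/2$ equations. Condition {\bf C2} says that $|H|\le\Lambda$; a bounded kernel is also assumed in \cite{Sang}. Condition {\bf C3} makes the roots affine equivariant. A loss of lower order can be regarded as one of order $k$ by averaging over subtuples, which changes neither criterion.

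The jackknife pseudo-values are $\hat V_i(\Sigma)=nW_n(\Sigma)-(n-1)W^{(-i)}_{n-1}(\Sigma)$, where the superscript means that $X_i$ is left out. The JEL statistic is
$$l(\Sigma)=-2\log\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\hat V_i(\Sigma)=0\Big\},$$
with $l(\Sigma)=\infty$ if the constraints cannot be met.

\begin{example}[Pairwise differences]\label{pairs}
With $z=(x_1-x_2)/\sqrt2$ and $\nu>0$, the $t$-type loss
$$\rho_\nu(x;\Sigma)=\nu\log(1+z^T\Sigma^{-1}z/\nu)+\log\det\Sigma$$
is a smooth convex loss of order two. D\"umbgen's loss is $d\log(z^T\Sigma^{-1}z)+\log\det\Sigma$, taken as $0$ if $z=0$. It is scale free, that is, unchanged when $\Sigma$ is multiplied by a positive number.
\end{example}

\begin{example}[Symmetrization of order $k$]
Let
\begin{align}\label{C}
C(x)=\sum_{i=1}^k(x_i-\bar x)(x_i-\bar x)^T .
\end{align}
The losses in \cite{DPS} have the form $f(\tr\{\Sigma^{-1}C(x)\})+\log\det\Sigma$. They see a tuple only through $C(x)$.
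\end{example}

Call a distribution $P$ \emph{regular} if it gives no mass to any affine hyperplane. Let $\F_\eps(P)$ be the set of all mixtures $(1-\eps)P+\eps Q$ with $Q$ arbitrary. A loss \emph{resists} $\eps$ at $P$ if every $F\in\F_\eps(P)$ has a root and all these roots lie in one compact subset of $\PD$. For a scale-free loss, only roots with $\det\Sigma=1$ are counted. The \emph{breakdown point} at $P$ is the supremum of the resisted $\eps$, and is zero if there are none.

\subsection{Depth-based convex equations}

For $J\subset\{1,\dots,k\}$, let $C(x_J)$ be the matrix (\ref{C}) of the subtuple $x_J$, centered at its own mean.

\begin{definition}\label{main}
Let $k\ge d+2$ and $c=2^{-k}$. If $C(x)$ is nonsingular, define the depth and the weighted precision of the tuple by
$$D(x)=\min_{|J|=d+1}\frac{\det C(x_J)}{\det C(x)},\qquad K(x)=D(x)\,C(x)^{-1}.$$
Otherwise put $K(x)=0$. The depth-based loss of order $k$ is
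\begin{align}\label{loss}
\rho_D(x;\Sigma)=\log\det\{I+\Sigma K(x)\}-c\log\det\Sigma .
\end{align}
\end{definition}

The matrix $K(x)$ is either zero or positive definite. The kernel in (\ref{eq}) becomes
$$H=T(I+T)^{-1}-cI,\qquad T=\Sigma^{1/2}K(x)\Sigma^{1/2}.$$

\begin{remark}
For $k=d+2$ and points in general position,
$$D(x)=\min_i\Big\{1+\frac{k-1}{k}(x_i-\bar x_{-i})^TC(x_{-i})^{-1}(x_i-\bar x_{-i})\Big\}^{-1}.$$
This is the smallest Mahalanobis depth of a point relative to the others. Ratios of this kind are the outlier statistics of Wilks (\cite{Wilks}). As a function of two matrices, (\ref{loss}) is, up to normalization, the log-determinant divergence of Chebbi and Moakher (\cite{ChM}). The level $2^{-k}$ follows the $Q_n$ scale of Rousseeuw and Croux (\cite{RC}), which is the first quartile of the pairwise distances.
\end{remark}

The root is a smoothed matrix quantile, at level $2^{-k}$, of the matrices $C(x)/D(x)$. The uncontaminated tuples have probability $(1-\eps)^k>2^{-k}$, and they keep it from becoming too large. It can be pushed toward singularity only by tuples with very large $K$. Without the factor $D$, three nearly coincident outliers would be enough to make such a tuple at order $d+2$. With it, one good observation keeps $K$ bounded with high probability, whatever the others are. Essentially only the tuples made entirely of outliers remain, and they have probability $\eps^k<2^{-k}$.

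\begin{theorem}\label{half}
Let $k\ge d+2$, let $P$ be regular and let $\eps<1/2$. For the loss (\ref{loss}) and every $F\in\F_\eps(P)$, the criterion $L_F$ is strictly convex and has a unique root $\Sigma(F)$. These roots lie in a compact subset of $\PD$. The breakdown point at $P$ is $1/2$, which no convex loss exceeds. If $P$ is elliptical, then $\Sigma(P)$ is proportional to its scatter matrix.
\end{theorem}

A sample is in general position if no $d+1$ of its points lie on a hyperplane. The finite-sample breakdown point is the least fraction of points whose replacement can make the estimate undefined or drive it out of every compact subset of $\PD$. At a sample in general position, it is at most $\lfloor(n-d+1)/2\rfloor/n$ for every affine equivariant scatter estimator (Davies \cite{Davies}).

\begin{theorem}\label{finite}
Let $k=2d+1$ and $n\ge2d^2$. At every sample of size $n$ in general position, the root $\hat\Sigma_n$ for the loss (\ref{loss}) has finite-sample breakdown point
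$$\frac{\lfloor(n-d+1)/2\rfloor}{n}.$$
The root is unique under every replacement of a smaller fraction of the points.
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{finite}, the root can be computed from any starting value by
$$\Sigma_{\rm new}^{-1}=c^{-1}\,{\rm ave}_x\ K(x)\{I+\Sigma K(x)\}^{-1}.$$
Indeed, the first term of (\ref{loss}) is concave in the ordinary sense. The step minimizes the upper bound obtained by linearizing that term, so it lowers $L_n$ strictly except at the root. The step is continuous, and the sublevel sets of $L_n$ are compact by Lemma \ref{coercive}. Hence the iterates converge to the root.
\end{remark}

\subsection{Wilks' theorem under contamination}

Consider a smooth loss with root $\Sigma_F=\Sigma(F)$. Let $\Gamma_F$ be the Hessian at $B=0$ of $B\mapsto L_F(\Sigma_F^{1/2}e^B\Sigma_F^{1/2})$, and put
$$h_F(y)=\E H(y,X_2,\dots,X_k;\Sigma_F),\qquad \Omega_F=k^2\,{\rm cov}\{h_F(X_1)\},\qquad \psi_F=-k\,\Gamma_F^{-1}h_F .$$
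Symmetric matrices are treated here as vectors in $\R^r$, and $\psi_F$ is the influence function. Uniformity is expressed by letting the distribution change with $n$.

\begin{theorem}\label{wilks}
In the setting of Theorem \ref{half}, let $X_1,\dots,X_n$ be independent with an arbitrary distribution $F_n\in\F_\eps(P)$, and write $\Sigma_n=\Sigma(F_n)$.
\begin{itemize}
\item[(a)] With probability tending to one, (\ref{eq}) has a unique root $\hat\Sigma_n$, and
$$\log(\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2})=\frac1n\sum_{i=1}^n\psi_{F_n}(X_i)+O_p(n^{-1}).$$
The functions $\psi_{F_n}$ are uniformly bounded. For every fixed $q>0$,
$$\sup\{\delta(\Sigma,\Sigma_n):l(\Sigma)\le q\}=O_p(n^{-1/2}).$$
\item[(b)] Suppose also that the smallest eigenvalue of $\Omega_{F_n}$ is bounded away from zero. Then $l(\Sigma_n)\stackrel d\to\chi^2_r$. If $g:\PD\to\R^p$ is continuously differentiable with rank $p$ everywhere, then
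$$\inf\{l(\Sigma):g(\Sigma)=g(\Sigma_n)\}\stackrel d\to\chi^2_p .$$
\end{itemize}
\end{theorem}

\begin{remark}
No moment or symmetry condition is imposed. Lemma \ref{nondeg} gives a simple sufficient condition for $\Omega_F$ to be nonsingular. Under contamination the region covers $\Sigma(F_n)$, which Theorem \ref{half} keeps within a bounded distance of $\Sigma(P)$.
\end{remark}

\subsection{Efficiency}

Efficiency of a high-breakdown estimator is usually recovered by a second, nonconvex step. Here it can be built into the same convex criterion.

Let $\rho_0$ be any smooth convex loss of order at most $k$, with constant $\Lambda_0$ in {\bf C2}. Its own breakdown point may be arbitrarily small. For $K=K(x)\ne0$ and $M\ge0$, define
\begin{align}
f_0&=\frac c{\Lambda_0}\{\rho_0(x;\Sigma)-\rho_0(x;K^{-1})\},\qquad f_1=\log\det(I+\Sigma K)-c\log\det(\Sigma K),\nonumber\\
\tilde\rho_M(x;\Sigma)&=\log\big(e^{f_0}+e^{f_1-M}\big).\label{graft}
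\end{align}
For $K=0$, put $\tilde\rho_M=-c\log\det\Sigma$. When $M$ is large, this loss follows $\rho_0$ for $\Sigma$ in a large ball around $K^{-1}$, and it follows (\ref{loss}) up to a bounded error everywhere.

\begin{theorem}\label{eff}
\begin{itemize}
\item[(a)] For every $M\ge0$, $\tilde\rho_M$ is a smooth convex loss of order $k$, and Theorems \ref{half}, \ref{finite} and \ref{wilks} hold for it.
\item[(b)] Suppose $P$ is regular and $\rho_0$ has a root at $P$ with nonsingular Hessian. As $M\to\infty$, the root of $\tilde\rho_M$ at $P$ converges to that of $\rho_0$, and the influence functions converge in $L^2(P)$.
\item[(c)] The loss $\rho_0$ and the number $M$ can be chosen to make the efficiency at normal distributions arbitrarily close to one. Moreover, there are smooth convex losses of order $2d+1$, depending on $n$, whose roots satisfy Theorem \ref{finite} and
$$\sqrt n\,(\hat\Sigma_n-S_n)\stackrel p\to0$$
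under every nonsingular normal distribution. Here $S_n$ is the sample covariance matrix.
\end{itemize}
\end{theorem}

\section{Equations of lower order}

Any two nondegenerate simplices are affine images of each other. With $d+1$ points, therefore, no invariant weight can separate a good nondegenerate tuple from a bad one. The next theorem shows that no other choice of convex loss makes up for this.

\begin{theorem}\label{lower}
Let $d\ge3$, and let $\eps^*$ be the breakdown point at a normal distribution of any convex loss of order at most $d+1$. For every integer $s$ with $2\le s\le d-1$,
$$\eps^*\le\max\bigg\{\frac2{d+1},\ \bigg(7d^2\Big/\binom{d+1}{s}\bigg)^{1/s}\bigg\}.$$
In particular, $\eps^*\le(2+o(1))(\log d)/d$ as $d\to\infty$, uniformly over all such losses.
\end{theorem}

The loss need not be smooth, and it need not be a function of $C(x)$. Together with Theorem \ref{half}, this shows that the best breakdown point jumps from $O((\log d)/d)$ to $1/2$ when the order goes from $d+1$ to $d+2$.

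\section{Application to the Gini correlation}

For a pair $(Y_1,Y_2)$ with continuous marginal distribution functions $G_1$ and $G_2$, the Gini correlation studied in \cite{Sang} is
$${\rm cov}\{Y_1,G_2(Y_2)\}\big/{\rm cov}\{Y_1,G_1(Y_1)\}.$$
Suppose the pair has a regular elliptical distribution with finite first moments. Then the regressions are linear and the standardized marginals coincide. So this coefficient, and the one with the roles reversed, both equal $g(\Sigma)=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$, where $\Sigma$ is the scatter matrix.

Take $d=2$, $k=4$ and $c=1/16$. If $t_i$ is the area of the triangle left after deleting $x_i$, the Cauchy--Binet formula gives
$$D(x)=\frac43\cdot\frac{\min_it_i^2}{t_1^2+t_2^2+t_3^2+t_4^2}.$$
Let $q$ be the $(1-\alpha)$-quantile of $\chi^2_1$. By Theorem \ref{wilks} and Lemma \ref{nondeg}, the set $\{g(\Sigma):l(\Sigma)\le q\}$ has asymptotic coverage $1-\alpha$ for the Gini correlation under the normal, normal scale mixture and Kotz models considered in \cite{Sang}. Under any contamination of fixed level $\eps<1/2$, it has diameter $O_p(n^{-1/2})$ and stays away from $\pm1$ with probability tending to one. Outside elliptical models its target is $g(\Sigma(F))$, which need not equal the Gini correlation.

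\section{Conclusion}

Convex affine equivariant equations for scatter have low breakdown points only as long as their order is at most $d+1$. From order $d+2$ on, a jackknife depth inside the kernel gives a unique root, breakdown point $1/2$, efficiency as high as desired, and a chi-square calibrated JEL. Continuous functions of the scatter matrix, such as correlations and regression slopes, stay bounded under the same contamination.

Our results are theoretical, and several questions remain:
\begin{itemize}
\item Convexity removes local minima, but the criterion has $\binom nk$ terms. Incomplete $U$-statistics would reduce the cost, although the level $2^{-k}$ suggests that it remains exponential in $d$.
\item We show that the contamination bias is bounded, but we do not optimize the bound. It depends on $d$, $P$ and $\eps$, and it grows with $M$.
\item We have not determined the least order that gives the exact finite-sample optimum. Theorem \ref{lower} is also uninformative for small $d$.
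\end{itemize}

\section{Appendix}

We write $A\preceq B$ if $B-A$ is positive semidefinite. The first lemma explains the role of the depth factor.

\begin{lemma}\label{slab}
Let $K(x)\ne0$ and $|J|\ge d+1$. Let $\Pi(x_J)$ be a hyperplane through the mean $\bar x_J$ whose normal is an eigenvector for the smallest eigenvalue of $C(x_J)$. Then all $k$ points of $x$ lie within distance $\sqrt{2/\|K(x)\|}$ of $\Pi(x_J)$.
\end{lemma}

\noindent\textbf{Proof.} Write $C=C(x)$, $C_J=C(x_J)$ and $D=D(x)$. For $i\notin J$,
\begin{align}\label{add}
C(x_{J\cup\{i\}})=C_J+\frac{|J|}{|J|+1}(x_i-\bar x_J)(x_i-\bar x_J)^T .
\end{align}
Thus $C_J$ increases with $J$, so $C_J\preceq C$ and $\det C_J\ge D\det C$. The eigenvalues of $C^{-1/2}C_JC^{-1/2}$ are at most one and their product is at least $D$. Each of them is therefore at least $D$, which means that $C\preceq C_J/D$.

Let $v$ be the unit normal of $\Pi(x_J)$. For every $i$,
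$$\frac12\langle v,x_i-\bar x_J\rangle^2\le v^TCv\le\frac{\lambda_{\min}(C_J)}D\le\frac{\lambda_{\min}(C)}D=\frac1{\|K(x)\|}.$$
The first inequality follows from (\ref{add}) if $i\notin J$, and from $C_J\preceq C$ if $i\in J$. \done

From here through the proof of Theorem \ref{wilks}, $\rho$ denotes either (\ref{loss}) or (\ref{graft}). Thus Theorem \ref{eff}(a) is proved at the same time. For the loss (\ref{loss}), take $M=0$ in the bounds.

\begin{lemma}\label{basic}
The function $\rho$ is a smooth convex loss. For every compact $\mathcal K\subset\PD$ there is $\kappa>0$ such that, if $K(x)$ and $\Sigma$ lie in $\mathcal K$, the second derivative of $\rho(x;\cdot)$ at $\Sigma$ along every unit-speed geodesic is at least $\kappa$. Moreover,
\begin{align}\label{close}
\rho(x;\Sigma)-\rho(x;I)\ge\rho_D(x;\Sigma)-\rho_D(x;I)-M-\log2 .
\end{align}
\end{lemma}

\noindent\textbf{Proof.} Consider $\rho_D$ first. An affine map with matrix $A$ leaves $D$ unchanged and replaces $K$ by $A^{-T}KA^{-1}$. This gives {\bf C3}. The eigenvalues of $H$ lie in $[-c,1-c]$, which gives {\bf C2}. The gradient of $\log\det(I+\Sigma K)$ is $\Psi=K(I+\Sigma K)^{-1}$. It satisfies $0\preceq\Psi\preceq\Sigma^{-1}$ and $d\Psi=-\Psi(d\Sigma)\Psi$, so the loss is smooth.

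For the geodesic $\Sigma_t=\Sigma^{1/2}e^{tB}\Sigma^{1/2}$, use an orthonormal basis in which $B={\rm diag}(y_1,\dots,y_d)$. Let $T_S$ be the principal submatrices of $T=\Sigma^{1/2}K\Sigma^{1/2}$, with $\det T_\emptyset=1$, and let $y(S)=\sum_{i\in S}y_i$. Then
\begin{align}\label{minors}
\det(I+\Sigma_tK)=\sum_{S\subset\{1,\dots,d\}}e^{ty(S)}\det T_S .
\end{align}
Since $\log\det\Sigma_t$ is affine in $t$, the second derivative of $\rho_D$ at $t=0$ is the variance of $y(S)$ under probabilities proportional to $\det T_S$. This proves {\bf C1}. If $K$ and $\Sigma$ lie in $\mathcal K$, the empty set and all singletons have probabilities bounded away from zero. The variance is then at least $\kappa|y|^2$.

Now consider $\tilde\rho_M$. It equals $\rho_D$ when $K=0$, so let $K\ne0$. Both $f_0$ and $f_1$ are convex and affine invariant. Since $\log(1+\lambda)-c\log\lambda\ge c|\log\lambda|$ for $\lambda>0$,
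$$f_1\ge c\,\delta(\Sigma,K^{-1})\ge|f_0|.$$
Hence $f_1-M\le\tilde\rho_M\le f_1+\log2$. As $f_1-\rho_D$ does not depend on $\Sigma$, this gives (\ref{close}). Put $w=e^{f_1-M}/(e^{f_0}+e^{f_1-M})$, so that $w\ge1/(1+e^M)$. Along a geodesic,
\begin{align}\label{deriv}
\tilde\rho_M'=(1-w)f_0'+wf_1',\qquad \tilde\rho_M''=(1-w)f_0''+wf_1''+w(1-w)(f_1'-f_0')^2 .
\end{align}
This gives {\bf C1}, {\bf C2} and the lower bound on the second derivative. Smoothness holds because all derivatives of positive order of $(u,v)\mapsto\log(e^u+e^v)$ are bounded. \done

\begin{lemma}\label{coercive}
Let $\mu$ be any probability distribution on tuples. Suppose that, for some $R\ge1$ and $\eta>0$,
\begin{align}\label{two}
\mu\{R^{-1}I\preceq K\preceq RI\}\ge c+\eta,\qquad\mu\{\|K\|>R\}\le c-\eta .
\end{align}
Then $L(\Sigma)=\int\{\rho(x;\Sigma)-\rho(x;I)\}\,d\mu(x)$ is strictly convex, and
$$L(\Sigma)\ge\eta\,\delta(\Sigma,I)-C_0,\qquad C_0=d\log\{R(1+R)\}+M+\log2 .$$
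In particular, $L$ has a unique minimizer, which lies within distance $C_0/\eta$ of $I$.
\end{lemma}

\noindent\textbf{Proof.} Strict convexity follows from Lemma \ref{basic}. Use an orthonormal basis in which $\Sigma={\rm diag}(e^{y_1},\dots,e^{y_d})$. Let $y^+$ and $y^-$ be the sums of the positive and negative parts of the $y_i$. By (\ref{minors}),
$$\Delta:=\log\frac{\det(I+\Sigma K)}{\det(I+K)}=\log\sum_S\pi_Se^{y(S)},\qquad\pi_S=\frac{\det K_S}{\det(I+K)} .$$
The $\pi_S$ are probabilities, and we use three lower bounds.
\begin{itemize}
\item For every $K$, we have $\Delta\ge-y^-$.
\item If $\|K\|\le R$, the term $S=\emptyset$ gives $\Delta\ge-d\log(1+R)$.
\item If $R^{-1}I\preceq K\preceq RI$, the term $S=\{i:y_i>0\}$ gives $\Delta\ge y^+-d\log\{R(1+R)\}$.
\end{itemize}
Since $\log\det\Sigma=y^+-y^-$, (\ref{close}) and (\ref{two}) yield
$$L(\Sigma)\ge(c+\eta)y^+-(c-\eta)y^--c(y^+-y^-)-C_0=\eta(y^++y^-)-C_0 .$$
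Finally, $y^++y^-\ge\delta(\Sigma,I)$ and $L(I)=0$. \done

\noindent\textbf{PROOF OF THEOREM \ref{half}.} Let $\omega(t)$ be the supremum, over hyperplanes, of the $P$-probability of lying within distance $t$ of the hyperplane. Then $\omega(t)\to0$ as $t\to0$. Otherwise there would be slabs of vanishing width and probability bounded below. By tightness they meet a fixed ball, so a subsequence converges to a hyperplane, and that hyperplane would have positive probability.

Generate a tuple from $F=(1-\eps)P+\eps Q$ by first deciding which points come from $P$. If all do, then $K$ is positive definite almost surely. Hence
$$F^k\{R^{-1}I\preceq K\preceq RI\}\ge(1-\eps)^kP^k\{R^{-1}I\preceq K\preceq RI\},$$
and the right side tends to $(1-\eps)^k$ as $R\to\infty$.

Suppose at least one point comes from $P$. Let $X_i$ be the first, and condition on the other $k-1\ge d+1$ points. By Lemma \ref{slab}, $\|K\|>R$ forces $X_i$ to lie within distance $\sqrt{2/R}$ of a hyperplane determined by those points. Therefore
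$$F^k\{\|K\|>R\}\le\eps^k+\omega(\sqrt{2/R}).$$
Since $\eps^k<c<(1-\eps)^k$, condition (\ref{two}) holds for $\mu=F^k$ with $R$ and $\eta$ independent of $Q$. Lemma \ref{coercive} gives strict convexity, existence, uniqueness and compactness.

No convex loss resists $1/2$. To see this, let $A={\rm diag}(t,1/t,1,\dots,1)$, and let $F$ be the equal mixture of $P$ and its image under $A$. Both $F$ and its image under $A^{-1}$ belong to $\F_{1/2}(P)$. If $\Sigma$ is a root for the first, then $A^{-1}\Sigma A^{-1}$ is a root for the second. These cannot both stay in a compact set as $t\to\infty$.

Finally, at a spherical $P$ the unique root is invariant under all orthogonal maps, so it is a multiple of $I$. The elliptical case follows from {\bf C3}. \done

\noindent\textbf{PROOF OF THEOREM \ref{finite}.} Let $m=\lfloor(n-d-1)/2\rfloor$ and replace any $m$ points by arbitrary values. This includes replacing fewer. Call the new points outliers and the others clean. Let $\mu$ be uniform on the $k$-subsets of the resulting sample.

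By general position we can choose $R$, depending only on the original sample, with two properties. Every original tuple satisfies $R^{-1}I\preceq K\preceq RI$, and no hyperplane has more than $d$ original points within distance $\sqrt{2/R}$. The first probability in (\ref{two}) is then at least $\binom{n-m}k/\binom nk$.

Consider a tuple with $\|K\|>R$. By Lemma \ref{slab} it has at most $d$ clean points. Since $k=2d+1$, its set $J$ of outliers has at least $d+1$ elements. Apply Lemma \ref{slab} to this $J$. The clean points of the tuple must be among the at most $d$ clean points near $\Pi(x_J)$, and this hyperplane depends only on $J$. The number of such tuples is therefore at most
$$\sum_j\binom mj\binom d{k-j}=\binom{m+d}k .$$
By Lemma \ref{coercive}, the root exists, is unique and stays in a fixed compact set, provided that
\begin{align}\label{window}
\binom{m+d}k\Big/\binom nk<2^{-k}<\binom{n-m}k\Big/\binom nk .
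\end{align}

Put $N=n-d$. The left inequality is trivial if $m+d<k$. Otherwise write the ratio as a product of $2d+1$ factors, use $2(m+d)\le n+d-1$, and pair factors symmetrically about the middle one. This gives
$$2^k\binom{m+d}k\Big/\binom nk\le\frac{N-1}N\prod_{j=1}^d\frac{(N-1)^2-4j^2}{N^2-j^2}<1 .$$
Likewise, $2(n-m)\ge n+d+1$ and $N>2d$ give
$$2^k\binom{n-m}k\Big/\binom nk\ge\frac{N+1}N\prod_{j=1}^d\frac{(N+1)^2-4j^2}{N^2-j^2}>1,$$
because $2N+1\ge4d^2-2d+1\ge3d^2$. Thus (\ref{window}) holds. The breakdown point is at least $(m+1)/n$, which is Davies' upper bound. \done

\noindent\textbf{PROOF OF THEOREM \ref{wilks}.} We use two standard facts about $U$-statistics of fixed order with bounded kernels (Hoeffding \cite{Hoeffding}). Their variance is $O(n^{-1})$, and the variance of the remainder after the linear projection is $O(n^{-2})$. Both bounds are uniform in the distribution. Write $h_n$, $\Gamma_n$ and $\Omega_n$ for the quantities at $F_n$.

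\emph{Localization.} Condition (\ref{two}) holds for all $F_n^k$ with common $R$ and $\eta$. With probability tending to one, it therefore holds with $\eta/2$ for the uniform distribution on the sample tuples. On this event $\hat\Sigma_n$ exists and is unique.

The $\Sigma_n$ lie in a compact set. By Lemma \ref{basic} there is $\kappa_1>0$ such that $\Gamma_n\succeq\kappa_1I$ and, on the same event, $L_n$ has second derivative at least $\kappa_1$ along unit-speed geodesics within distance one of $\Sigma_n$. The derivative of $L_n$ at $\Sigma$ along a unit-speed geodesic is at most $|W_n(\Sigma)|$ in absolute value. Comparing derivatives at the two ends of the geodesic from $\Sigma_n$ to $\Sigma$ gives
\begin{align}\label{local}
\kappa_1\min\{\delta(\Sigma,\Sigma_n),1\}\le|W_n(\Sigma)|+|W_n(\Sigma_n)|\qquad\text{for all }\Sigma\in\PD .
\end{align}

\emph{Part (a).} Put $\Sigma(B)=\Sigma_n^{1/2}e^B\Sigma_n^{1/2}$. Since the gradient of $L_{F_n}$ vanishes at $\Sigma_n$, the derivative of $B\mapsto\E W_n(\Sigma(B))$ at zero is $\Gamma_n$. By smoothness, uniformly for $|B|\le1$,
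\begin{align}\label{linear}
W_n(\Sigma(B))=\frac kn\sum_{i=1}^nh_n(X_i)+\Gamma_nB+O_p\big(n^{-1}+n^{-1/2}|B|+|B|^2\big).
\end{align}
In particular, $W_n(\Sigma_n)=O_p(n^{-1/2})$. Then (\ref{local}) gives $\delta(\hat\Sigma_n,\Sigma_n)=O_p(n^{-1/2})$, and (\ref{linear}) gives the stated expansion. Also $|\psi_{F_n}|\le k\Lambda/\kappa_1$.

Let $\bar H_i$ be the average of $H$ over the tuples containing $X_i$. Counting tuples gives
\begin{align}\label{pseudo}
\hat V_i=k\bar H_i-(k-1)W^{(-i)}_{n-1},\qquad\frac1n\sum_i\hat V_i=W_n,\qquad|\hat V_i|\le\Lambda_1:=(2k-1)\Lambda .
\end{align}
Let $(p_i)$ be feasible, and let $\lambda$ be such that all $1+\langle\lambda,\hat V_i\rangle$ are positive. The arithmetic--geometric mean inequality gives $\prod_inp_i(1+\langle\lambda,\hat V_i\rangle)\le1$. Hence
\begin{align}\label{dual}
l(\Sigma)\ge2\sum_i\log\{1+\langle\lambda,\hat V_i(\Sigma)\rangle\}.
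\end{align}
Take $\lambda=W_n(\Sigma)/(2\Lambda_1^2)$ and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. We obtain
$$l(\Sigma)\ge n|W_n(\Sigma)|^2/(2\Lambda_1^2)\qquad\text{for all }\Sigma\in\PD.$$
Together with (\ref{local}), this proves the bound on the JEL region.

\emph{Part (b).} By (\ref{pseudo}), $\E|\hat V_i(\Sigma_n)-kh_n(X_i)|^2=O(n^{-1})$. Replacing $\Sigma_n$ by $\Sigma(B/\sqrt n)$ changes each pseudo-value by $O(n^{-1/2})$, uniformly for bounded $B$. The empirical second moment matrix of the pseudo-values is therefore $\Omega_n+o_p(1)$. At $\Sigma(B/\sqrt n)$, uniformly for bounded $B$ and $\lambda$,
$$2\sum_i\log(1+n^{-1/2}\langle\lambda,\hat V_i\rangle)=2\langle\lambda,\sqrt nW_n\rangle-\langle\lambda,\Omega_n\lambda\rangle+o_p(1).$$
The left side is concave in $\lambda$, the matrices $\Omega_n$ are uniformly positive definite, and $\sqrt nW_n=O_p(1)$. So, with probability tending to one, the left side has a stationary point $\hat\lambda=O_p(1)$, uniformly for bounded $B$. The weights $p_i=1/\{n(1+n^{-1/2}\langle\hat\lambda,\hat V_i\rangle)\}$ are then feasible and give equality in (\ref{dual}). Using (\ref{linear}), we get, uniformly for bounded $B$,
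$$l(\Sigma(B/\sqrt n))=|Z_n+\Omega_n^{-1/2}\Gamma_nB|^2+o_p(1),\qquad Z_n=\frac k{\sqrt n}\,\Omega_n^{-1/2}\sum_ih_n(X_i).$$
By Lindeberg's theorem, $Z_n\stackrel d\to N(0,I_r)$. Taking $B=0$ proves the first claim.

For the second, it suffices to consider subsequences along which $\Sigma_n$, $\Gamma_n$ and $\Omega_n$ converge. The constrained infimum is at most $l(\Sigma_n)=O_p(1)$, so by part (a) only $B=O_p(1)$ matters. By the implicit function theorem, the sets $\{B:g(\Sigma(B/\sqrt n))=g(\Sigma_n)\}$ converge on bounded sets to a linear subspace of codimension $p$. The infimum thus converges in distribution to the squared distance of a standard normal vector from a subspace of codimension $p$. This is $\chi^2_p$. \done

\begin{lemma}\label{nondeg}
Let $X\sim F$ have a density. Suppose that, for every square matrix $B$, the density of $e^{tB}X$ is differentiable in $L^1$ at $t=0$. Then $\Omega_F$ is nonsingular for the losses (\ref{loss}) and (\ref{graft}).
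\end{lemma}

\noindent\textbf{Proof.} By equivariance we may assume $\Sigma(F)=I$. Suppose $\langle B,h_F\rangle=0$ almost surely for a symmetric $B\ne0$. Let $f_t$ be the density of $e^{-tB/2}X$, and let $u(t)$ be the mean of $\langle B,H(\cdot\,;I)\rangle$ under $f_t$. Since $f_t\ge0$ for both signs of $t$, the derivative $\dot f_0$ vanishes almost everywhere on $\{f_0=0\}$. Hence
$$u'(0)=k\int\langle B,h_F\rangle\dot f_0=0.$$
But {\bf C3} gives $u(t)=\frac d{dt}L_F(e^{tB})$, so $u'(0)=\langle B,\Gamma_FB\rangle>0$. This is a contradiction. \done

\noindent\textbf{PROOF OF THEOREM \ref{eff}.} Part (a) has been proved above. For the rest we use the following observation. Suppose that the first two $\Sigma$-derivatives of a sequence of convex losses converge locally uniformly in $\Sigma$, for $P^k$-almost every $x$. Suppose also that on each compact set they are dominated by a square-integrable function of $x$. Then the population criteria converge locally uniformly, together with two derivatives. If the limit has a minimizer with nonsingular Hessian, convexity implies that the roots eventually exist, are unique and converge to it. The Hessians at the roots converge too. By dominated convergence, the influence functions converge in $L^2(P)$.

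For (b), $K(x)$ is positive definite $P^k$-almost surely. For such $x$, the weight $w$ in (\ref{deriv}) tends to zero as $M\to\infty$, locally uniformly in $\Sigma$. The derivatives in (\ref{deriv}) are bounded on compact sets uniformly in $x$ and $M$. So the observation applies with limit $(c/\Lambda_0)\rho_0$, which has the same root and influence function as $\rho_0$.

For (c), by equivariance we may take $P=N(0,I)$. Apply the observation to the losses $\rho_\nu$ of Example \ref{pairs} as $\nu\to\infty$. Their first two derivatives are dominated on compact sets by a multiple of $1+|z|^2$. The limit is $z^T\Sigma^{-1}z+\log\det\Sigma$. Its root at $P$ is $I$, its Hessian is the identity, and its influence function is $\psi(y)=yy^T-I$, which is that of $S_n$.

By (b), we can now choose $\nu_j$ and $M_j$ so that the loss (\ref{graft}) built from $\rho_{\nu_j}$ has influence function $\psi_j\to\psi$ in $L^2(P)$. Its root at $P$ is $\sigma_jI$ for some $\sigma_j>0$. Replace $\Sigma$ by $\sigma_j\Sigma$ in the loss. This divides all roots by $\sigma_j$ and preserves the other properties. By Theorem \ref{wilks}(a), the resulting estimator satisfies, for each fixed $j$,
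$$\sqrt n\,(\hat\Sigma^{(j)}_n-S_n)=\frac1{\sqrt n}\sum_i(\psi_j-\psi)(X_i)+o_p(1).$$
The main term has second moment $\E|\psi_j-\psi|^2$, which tends to zero as $j\to\infty$. This proves the first claim. For the second, take $k=2d+1$ and let $j=j_n$ tend to infinity sufficiently slowly. Theorem \ref{finite} holds for every $j$. \done

\noindent\textbf{PROOF OF THEOREM \ref{lower}.} We may assume that $k=d+1$ and $P=N(0,I)$, and that the loss resists some $\eps$ with $2/k\le\eps<1/2$. By {\bf C2} and compactness of the set of roots, there is a constant $C_1$ with
\begin{align}\label{floor}
L_F(\Sigma)\ge-C_1\qquad\text{for all }\Sigma\in\PD\text{ and }F\in\F_\eps(P).
\end{align}
We test (\ref{floor}) against distant outliers and against a tight cluster. The tool is the slope of a convex function at infinity, as used by Kapovich, Leeb and Millson (\cite{KLM}). We derive the facts that we need.

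\emph{Step 1: slopes.} Let $E=\{a\in\R^k:\sum_ia_i=0\}$, which has dimension $d$. Its dual $E^*$ is $\R^k$ modulo constant vectors. An affinely independent tuple $x$ and a matrix $\Sigma$ define a positive definite quadratic form on $E$,
$$G_{x,\Sigma}(a)=\Big(\sum_ia_ix_i\Big)^T\Sigma^{-1}\Big(\sum_ia_ix_i\Big).$$
Fix one such tuple $x^\circ$. The map $\Sigma\mapsto G_{x^\circ,\Sigma}$ is an isometric bijection onto the positive definite forms. So $\varphi(G_{x^\circ,\Sigma})=\rho(x^\circ;\Sigma)$ defines a convex Lipschitz function $\varphi$. Every affinely independent $x$ is an affine image of $x^\circ$, so {\bf C3} gives
\begin{align}\label{phi}
\rho(x;\Sigma)-\rho(x;I)=\varphi(G_{x,\Sigma})-\varphi(G_{x,I}).
\end{align}

The \emph{slope} of a family of forms $G_t$ is $\lim_{t\to\infty}\varphi(G_t)/t$. Two families that are comparable within constant factors stay at bounded distance, so they have the same slope. For a basis $u_1,\dots,u_d$ of $E^*$, the function $y\mapsto\varphi(\sum_ie^{y_i}u_i^2)$ is convex and Lipschitz on $\R^d$. Hence $\sum_ie^{ty_i}u_i^2$ has a slope $\Phi(y)$, and $\Phi$ is subadditive.

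If $u_1,\dots,u_q$ span a subspace $N$, put
$$\alpha(N)=\Phi(\underbrace{1,\dots,1}_q,0,\dots,0),\qquad\beta(N)=\Phi(\underbrace{0,\dots,0}_q,-1,\dots,-1).$$
Different bases adapted to $N$ give comparable families, so these bounded quantities depend only on $N$. By symmetry of $\rho$, they are invariant under permutations of the $k$ coordinates. Write $\alpha(u)$ when $N$ is spanned by $u$, and put $\gamma=\alpha(E^*)$ and $\tau=\beta(\{0\})$. Subadditivity gives
\begin{align}\label{sub}
\alpha(N)\le\sum_{i\le q}\alpha(u_i),\qquad\beta(N)\le\tau+\alpha(N),\qquad\alpha(N)\le\gamma+\beta(N).
\end{align}

Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and let $N_J\subset E^*$ be spanned by the $e_i$ with $i\notin J$. Then $N_{\{i,i+1\}}$ is the annihilator of $e_i-e_{i+1}\in E$. These $d$ differences form a basis of $E$. Subadditivity in the dual basis gives
\begin{align}\label{tau}
\tau\le\sum_{i=1}^d\beta(N_{\{i,i+1\}})=d\,\beta(N_{\{1,2\}}).
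\end{align}

\emph{Step 2: no contamination.} Let $X_1,\dots,X_k$ be independent with distribution $P$. Let $\xi_j\in E^*$ be the vector of their $j$th coordinates, and let $N_X$ be the span of $\xi_2,\dots,\xi_d$. Put $\Sigma_t={\rm diag}(e^t,1,\dots,1)$. By (\ref{phi}),
$$L_P(\Sigma_t)/t\to\bar\beta:=\E\beta(N_X),\qquad L_P(e^{-t}I)/t\to\gamma .$$
Here and below, {\bf C2} allows limits to be taken inside expectations. By (\ref{floor}), $\gamma\ge0$. A convex function with a nonempty compact set of minimizers grows at least linearly with distance. Hence $\bar\beta>0$. For a scale-free loss, apply this last argument on $\{\det\Sigma=1\}$, to $e^{-t/d}\Sigma_t$.

\emph{Step 3: random bases.} Let $Z_1,\dots,Z_k$ be independent standard normal variables, and let $\zeta\sim N(0,1/(k-s))$ be independent of them. For $|J|=j\ge1$, let $u_J$ have coordinates $Z_i+\zeta$ on $J$ and zero elsewhere. Put $b_j=\E\alpha(u_J)$ and $b=b_s$. We claim that
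\begin{align}\label{bases}
\gamma\le d\,b_j\quad(1\le j\le k),\qquad\alpha(N_{\{1,2\}})\le(d-1)b,\qquad\E\alpha(N_X)\le(d-1)b .
\end{align}
In particular, all $b_j$ are nonnegative.

For the first inequality, let $J_i=\{i,\dots,i+j-1\}$ modulo $k$ for $i=1,\dots,d$. Take independent vectors distributed as the $u_{J_i}$. Their determinant in $E^*$ is a polynomial in their entries, and it is nonzero at $e_1,\dots,e_d$. The entries have a joint density, so the vectors form a basis almost surely. Now take expectations in the first part of (\ref{sub}). The second inequality follows in the same way, using the $d-1$ cyclic windows of length $s$ in $\{3,\dots,k\}$.

For the third, $N_X$ is distributed as the annihilator of a standard normal vector $a$ of $E$. For $|J|=s$, the subvector $a_J$ is $N(0,\Xi)$, where
$$\Xi=I-\mathbf 1\mathbf 1^T/k,\qquad\Xi^{-1}=I+\mathbf 1\mathbf 1^T/(k-s).$$
The nonzero part of $u_J$ is thus $N(0,\Xi^{-1})$. Project an independent standard normal vector of $\R^J$ onto the orthogonal complement of $\Xi^{-1/2}a_J$, and multiply the result by $\Xi^{-1/2}$. Call this vector $v_J$. The projection is spherically distributed, and it is nonzero because $s\ge2$. So the line spanned by $v_J$ has the same distribution as the line spanned by $u_J$, and $\E\alpha(v_J)=b$.

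Given $a$, the vector $v_J$ has a density on $\{v\in\R^J:\langle v,a\rangle=0\}$. Take conditionally independent $v_{J_i}$ for the windows $J_1,\dots,J_{d-1}$ of length $s$. Among their possible values are
$$a_{i+1}e_i-a_ie_{i+1},\qquad i=1,\dots,d-1.$$
Almost surely all $a_i$ are nonzero, so these values are linearly independent in $\R^k$. Their last coordinates vanish, so they are also independent in $E^*$. By the same polynomial argument, the $v_{J_i}$ almost surely form a basis of the annihilator of $a$. This proves (\ref{bases}).

\emph{Step 4: distant outliers.} Fix the value of $\zeta$. Contaminate $P$ by adding $e^{t/2}(Z_i+\zeta)$ to the first coordinate of $X_i$ with probability $\eps$. Let $J$ be the set of contaminated indices, and put $\pi_j=\binom kj\eps^j(1-\eps)^{k-j}$.

If $J=\emptyset$, then $G_{x,\Sigma_t}$ has slope $\beta(N_X)$ and $G_{x,I}$ has slope zero. If $J\ne\emptyset$, then $u_J,\xi_2,\dots,\xi_d$ is almost surely a basis of $E^*$, and
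$$G_{x,\Sigma_t}=(e^{-t/2}\xi_1+u_J)^2+\sum_{i\ge2}\xi_i^2,\qquad G_{x,I}=(\xi_1+e^{t/2}u_J)^2+\sum_{i\ge2}\xi_i^2 .$$
The first family converges to a positive definite form, so it has slope zero. The second is comparable to $e^tu_J^2+\sum_{i\ge2}\xi_i^2$ for large $t$, so it has slope $\alpha(u_J)$. Apply (\ref{floor}) at $\Sigma_t$, divide by $t$, let $t\to\infty$, and then average over $\zeta$. We obtain
\begin{align}\label{far}
\pi_0\bar\beta\ge\sum_{j\ge1}\pi_jb_j\ge\pi_sb .
\end{align}

\emph{Step 5: a tight cluster.} Now replace $X_i$ by $e^{-t/2}X_i$ with probability $2/k\le\eps$. Again let $J$ be the set of contaminated indices. If $i_0\in J$, then for $a\in E$,
$$\sum_ia_ix_i=\sum_{i\notin J}a_i(X_i-e^{-t/2}X_{i_0})+\sum_{i\in J\setminus\{i_0\}}e^{-t/2}a_i(X_i-X_{i_0}).$$
The $d$ vectors in parentheses converge almost surely to a basis of $\R^d$. So $G_{x,I}$ is comparable to $\sum_{i\notin J}a_i^2+e^{-t}\sum_{i\in J\setminus\{i_0\}}a_i^2$. Hence $G_{x,I}$ has slope $\beta(N_J)$, and $G_{x,e^{-t}I}=e^tG_{x,I}$ has slope $\alpha(N_J)$. Both statements also hold for $J=\emptyset$. Applying (\ref{floor}) at $e^{-t}I$ gives
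$$\E\{\alpha(N_J)-\beta(N_J)\}\ge0 .$$
By (\ref{sub}) and (\ref{bases}), the expression in braces is always at most $\gamma\le db$. When $|J|=2$ it is at most $db-\tau/d$, by (\ref{tau}) and (\ref{bases}). The event $|J|=2$ has probability
$$2(1-1/k)(1-2/k)^{k-2}\ge\tfrac32e^{-2}>\tfrac16.$$
Therefore $\tau\le6d^2b$.

\emph{Step 6: conclusion.} By (\ref{sub}), (\ref{bases}) and Step 5,
$$0<\bar\beta\le\tau+(d-1)b\le7d^2b .$$
Thus $b>0$, and (\ref{far}) gives $\pi_s\le7d^2\pi_0$. That is,
$$\binom{d+1}s\Big(\frac\eps{1-\eps}\Big)^s\le7d^2,$$
which implies the stated bound.

Finally take $s=\lceil2\log d\rceil$. Then $(7d^2)^{1/s}\to e$, and Stirling's formula gives $\binom{d+1}s^{1/s}=(1+o(1))\,ed/s$. The bound is therefore $(2+o(1))(\log d)/d$. \done

\end{document}
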